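# Sharp Splitting of Information and Neural Complexity: a Worst Case Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kon and Plaskota proved that if a class can be recovered with error $r$ from $n$ observations, and approximated with error $s$ by networks of $k$ neurons, then a network with $k$ neurons and error $2r+s$ can be built from $n$ observations. We determine, for Hilbert spaces, the best possible error for every budget of at least $k$ neurons. With $mk$ neurons it is $r+(r+s)/m$ if $r\ge(m-1)s$, and $\big(\frac{m+1}{m-1}r^2+s^2\big)^{1/2}$ otherwise. We also find the sharp limit in $L_p$ as $m\to\infty$. For randomized approximations, with exact or noisy information, no additional neurons are needed: the factor 2 can be lowered if and only if the space is P-convex, and its optimal replacement in $L_p$ is $2^{\max\{1/p,\,1-1/p\}}$.

## 1 Introduction

In Kon and Plaskota (2001), the cost of building a neural network from partial information is related to two simpler quantities. The first is the minimal error $r_n$ of recovery from $n$ observations, with no restriction on the output. It belongs to *information-based complexity*; see Traub, Wasilkowski, and Woźniakowski (1988). The second is the minimal error $s_k$ of networks with $k$ neurons when the target is fully known. It belongs to *nonlinear approximation*; see DeVore (1998). Their main result is that the minimal error $e(n,k)$ under both restrictions satisfies

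$$\max\{r_n,s_k\}\ \le\ e(n,k)\ \le\ 2r_n+s_k. \tag{1}$$

In terms of information and neural complexity, error $\varepsilon$ is reached with $\mathrm{IC}(\alpha\varepsilon)$ observations and $\mathrm{NC}(\beta\varepsilon)$ neurons whenever $2\alpha+\beta\le1$. They obtain the same condition, with strict inequality, for randomized approximations and noisy information.

The constants matter. If both complexities grow like $\varepsilon^{-a}$, the necessary and sufficient resources given by (1) differ by the factor $3^a$. For classes of fixed smoothness, $a$ is proportional to the number of variables.

In this paper we determine how far the upper bound can be improved. For an integer $m\ge1$, put

$$\Phi_m(r,s)=\begin{cases} r+\dfrac{r+s}{m} & \text{if } r\ge (m-1)s,\\[2mm] \sqrt{\dfrac{m+1}{m-1}\,r^2+s^2} & \text{if } r<(m-1)s.\end{cases} \tag{2}$$

Our main result is that in a Hilbert space, for any class, information, and dictionary,

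$$e(n,mk)\ \le\ \Phi_m(r_n,s_k).$$

The bound is sharp for every $m$, every $k$, and every ratio of the two errors, and it stays sharp if $(m+1)k-1$ neurons are allowed. The case $m=1$ is (1). Doubling the network reduces $\Phi_1(r,r)=3r$ to $\Phi_2(r,r)=2r$. As $m$ grows, the condition $2\alpha+\beta\le 1$ relaxes to $\alpha^2+\beta^2<1$. We also identify the corresponding limit region in $L_p$. It is strictly larger than $2\alpha+\beta\le1$ for $1<p<\infty$, while in $L_1$ and $C[0,1]$ no number of neurons improves (1).

With randomization, an improvement is possible with the same observations and the same number of neurons. In $L_p$ the condition becomes

$$2^{\max\{1/p,\,1-1/p\}}\,\alpha+\beta<1,$$

and the conclusion fails if the left side exceeds 1. In a general separable normed space, the coefficient 2 can be lowered exactly when the space is P-convex in the sense of Kottman (1970).

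We know of no earlier improvement of (1) for arbitrary classes and dictionaries. Kon and Plaskota remark that $r_n+s_k$ is attainable when approximate Chebyshev centers lie in the convex hull of the class. This is correct for convex classes but not in general (Remark 1), and $\Phi_m(r,s)<r+s$ whenever $0<r<(m-1)s$. Binev, Bonito, DeVore, and Petrova (2024) obtain recovery that is optimal up to a constant factor by optimizing over a sufficiently rich approximating set. Work on sparse sampling recovery bounds recovery errors by best $k$-term errors for special dictionaries; see the surveys of Dai and Temlyakov (2026) and Krieg and Ullrich (2026).

Our methods have several precedents. The functional in Lemma 1 is the $Q$-aggregation criterion (see Dai, Rigollet, and Zhang, 2012), restricted to equal weights. Approximate Pythagorean inequalities for nonconvex sets were used by Liang, Rakhlin, and Sridharan (2015), who obtained the constant $1/18$ for Audibert's two-point star estimator; see also Kanade, Rebeschini, and Vaškevičius (2022). The value $\Phi_m(r,0)=(1+1/m)r$ corresponds to the optimal core-sets of Bădoiu and Clarkson (2008), where the simplex is also extremal. For $s=0$ and unlimited neurons, our problem is closely related to the radius ratio of Amir and Franchetti (1984). The factor $\sqrt2$ for moving a Euclidean median to a data point is due to Fekete and Meijer (2000). What we add is the exact joint dependence on the two errors and the network size, and the sharp randomized splitting.

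Section 2 fixes notation, and Section 3 treats deterministic approximations. Randomization is the subject of Section 4 and noise that of Section 5. Section 6 compares the old and new bounds on an example.

## 2 The two complexities

Let $F\ne\{0\}$ be a real normed space and $\mathcal F\subset F$ a nonempty class. The error of an approximation $A$ is $\sup_{f\in\mathcal F}\|f-A(f)\|$.

### 2.1 Information complexity

Information has the form $Nf=(L_1f,\dots,L_nf)$. The functionals are taken from a given class $\mathcal L$, and their choice and number may depend on the values already observed. We write $r_n$ for the infimum of the errors of approximations $\varphi(Nf)$ that use at most $n$ observations, where $\varphi$ is any map into $F$. The least $n$ for which some such approximation has error at most $\varepsilon$ is $\mathrm{IC}^{\rm wor}(\varepsilon)$.

### 2.2 Neural complexity

Given a dictionary $\mathcal D\subset F$, let $F_k$ be the set of linear combinations of at most $k$ of its elements. These are the *networks* with at most $k$ neurons. A mean of $m$ elements of $F_k$ lies in $F_{mk}$. Put

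$$\sigma_k(f)=\inf_{h\in F_k}\|f-h\|,\qquad s_k=\sup_{f\in\mathcal F}\sigma_k(f).$$

The least $k$ for which some map $\psi:\mathcal F\to F_k$ has error at most $\varepsilon$ is $\mathrm{NC}^{\rm wor}(\varepsilon)$.

We call $(\mathcal F,\mathcal L,\mathcal D)$ a *problem*. In the combined model, $e(n,k)$ is defined like $r_n$, except that $\varphi$ must take values in $F_k$. In upper bounds we assume that the errors and complexities on the right are finite.

## 3 Complexity in the combined model

### Approximation in a Hilbert space

Let $F$ be a Hilbert space. The function $\Phi_m$ is continuous, positively homogeneous, and nondecreasing in each variable. From (2) and the Cauchy–Schwarz inequality,

$$\Phi_m(r,s)\le\Big(1+\frac1m\Big)r+s,\qquad\text{and}\qquad \Phi_m(r,s)^2\le\frac{m+1}{m-1}r^2+s^2\quad\text{for } m\ge2. \tag{3}$$

We start with a substitute for the projection inequality that holds for nonconvex sets. The case $M>m$ will be needed only in Section 4.

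**Lemma 1** *Let $H\subset F$ be nonempty, $z\in F$, $\eta>0$, and let $M\ge m\ge1$ be integers. There are $h_1,\dots,h_M\in H$ whose mean $g$ and variance $V=\frac1M\sum_i\|h_i-g\|^2$ satisfy, for all $h\in H$,*

$$\|g-z\|^2+\frac{m}{m+1}\Big(1-\frac1M\Big)\|h-g\|^2+\frac{1}{m+1}\Big(1-\frac mM\Big)V\ \le\ \|h-z\|^2+\eta. \tag{4}$$

*Proof.* By translation, assume $z=0$. Put $c=1/(m+1)$ and define on $H^M$ the nonnegative functional

$$J=\|g\|^2+cV=(1-c)\|g\|^2+\frac cM\sum_{i=1}^M\|h_i\|^2.$$

Choose a tuple at which $J$ is within $\eta/M$ of its infimum. Replacing $h_i$ by $h\in H$ changes $J$ by

$$(1-c)\Big(\frac2M\langle g,h-h_i\rangle+\frac{\|h-h_i\|^2}{M^2}\Big)+\frac cM\big(\|h\|^2-\|h_i\|^2\big)\ \ge\ -\frac\eta M.$$

Sum over $i$, using $\sum_i\|x-h_i\|^2=M(\|x-g\|^2+V)$ for $x=h$ and $x=0$. This gives

$$(1-c)\Big(2\langle g,h-g\rangle+\frac{\|h-g\|^2+V}{M}\Big)+c\big(\|h\|^2-\|g\|^2-V\big)\ \ge\ -\eta.$$

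Substituting $2\langle g,h-g\rangle=\|h\|^2-\|g\|^2-\|h-g\|^2$ yields (4). □

For $M=m$ the variance term vanishes. This lets us convert any approximation into a network by a map that depends on neither the class nor the information.

**Lemma 2** *For all $m\ge1$, $k\ge0$, and $\eta>0$, there is a map $R:F\to F_{mk}$ such that*

$$\|f-R(z)\|\ \le\ \Phi_m\big(\|f-z\|,\sigma_k(f)\big)+\eta\qquad\text{for all } f,z\in F.$$

*Proof.* Let $g=R(z)$ be the mean from Lemma 1 with $H=F_k$, $M=m$, and $\eta^2$ in place of $\eta$. Fix $f\in F$ and $h\in F_k$, and write

$$r=\|f-z\|,\quad s=\|f-h\|,\quad b=\|f-g\|,\quad w=\|h-g\|,\quad \theta=\frac{m-1}{m+1}.$$

By continuity of $\Phi_m$, it is enough to show that $b\le\Phi_m(r,s)+\eta$. We may assume $b>\eta$. Since

$$\|h-z\|^2-\|g-z\|^2=s^2-b^2+2\langle f-z,h-g\rangle,$$

inequality (4) implies

$$b^2-s^2\ \le\ 2rw-\theta w^2+\eta^2. \tag{5}$$

If $r<(m-1)s$, then $\theta>0$, and the claim follows from $2rw-\theta w^2\le r^2/\theta$.

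Let $r\ge(m-1)s$. Suppose first that $\theta(b+s)\le r$. Then $x\mapsto2rx-\theta x^2$ is nondecreasing on $[0,b+s]$, and this interval contains $w$. Replacing $w$ by $b+s$ in (5) and dividing by $b+s>\eta$, we get $b-s\le2r-\theta(b+s)+\eta$. Hence

$$b\ \le\ \frac{2r+(1-\theta)s}{1+\theta}+\eta\ =\ r+\frac{r+s}m+\eta.$$

If instead $\theta(b+s)>r$, then $2rw-\theta w^2\le r^2/\theta\le r(b+s)$, so (5) gives $b\le r+s+\eta$. This suffices because $s\le(r+s)/m$. □

**Theorem 1** *For every problem in a Hilbert space and every $m\ge1$,*

$$e(n,mk)\ \le\ \Phi_m(r_n,s_k).$$

*Consequently, if $\alpha,\beta>0$ and $\Phi_m(\alpha,\beta)<1$, then $\mathrm{IC}^{\rm wor}(\alpha\varepsilon)$ observations and $m\cdot\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ neurons suffice to construct a network with error at most $\varepsilon$.*

*Proof.* Take $(N,\varphi)$ with at most $n$ observations and error at most $r_n+\eta$. By Lemma 2, the error of $R(\varphi(Nf))$ is at most $\Phi_m(r_n+\eta,s_k)+\eta$. Let $\eta\to0$. For $n=\mathrm{IC}^{\rm wor}(\alpha\varepsilon)$ and $k=\mathrm{NC}^{\rm wor}(\beta\varepsilon)$, we obtain $e(n,mk)\le\Phi_m(\alpha,\beta)\varepsilon<\varepsilon$. □

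We next show that this is the exact trade-off.

**Theorem 2** *Let $m,k\ge1$ and $r,s,\eta>0$. There is a problem in a finite dimensional Euclidean space, with finite $\mathcal F$ and $\mathcal D$, such that $r_0\le r$, $s_k\le s$, and*

$$e(n,K)\ \ge\ \Phi_m(r,s)-\eta\qquad\text{for all } n \text{ and all } K<(m+1)k.$$

*In particular, the conclusion of Theorem 1 fails for some problem whenever $\Phi_m(\alpha,\beta)>1$.*

*Proof.* Put $s'=s$ if $r\ge(m-1)s$, and $s'=r/(m-1)$ otherwise. Let $s''=\sqrt{s^2-s'^2}$, $\rho=r+s'$, and $\Phi=\Phi_m(r,s)$. In both cases,

$$(r+\rho/m)^2+s''^2=\Phi^2. \tag{6}$$

Let $F$ be the orthogonal sum of $\mathbb R^m$, a plane with orthonormal basis $\xi,\zeta$, and copies $U_0,\dots,U_m$ of $\mathbb R^k$. Take unit vectors $v_0,\dots,v_m\in\mathbb R^m$ with $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$. Let $u_{il}\in U_i$ be the $l$th coordinate vector minus $(1/k,\dots,1/k)$. For large $T$, the class and the dictionary consist of

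$$f_i=T\xi+rv_i+s''\zeta,\qquad d_{il}=T\xi+\rho v_i+Tu_{il},\qquad 0\le i\le m,\quad 1\le l\le k.$$

Each $f_i$ is at distance $r$ from $T\xi+s''\zeta$, and at distance $s$ from $\frac1k\sum_ld_{il}=T\xi+\rho v_i$. Thus $r_0\le r$ and $s_k\le s$.

Let $\mathcal L$ consist of the linear functionals vanishing on $\mathbb R^m$. All $f_i$ give the same information, so an approximation returns one network $g=\sum a_{il}d_{il}$ for all of them. If it has fewer than $(m+1)k$ neurons, some coefficient $a_{jl_0}$ is zero. Put

$$x=1-\sum_{i,l}a_{il},\qquad y=\sum_la_{jl}.$$

Consider the components of $f_j-g$ along $\xi$, the $l_0$th coordinate vector of $U_j$, $\zeta$, and $v_j$. They give

$$\|f_j-g\|^2\ \ge\ T^2x^2+\frac{T^2y^2}{k^2}+s''^2+\Big(r+\frac\rho m-\frac{\rho x}m-\rho\Big(1+\frac1m\Big)y\Big)^2.$$

If $\|f_j-g\|\le\Phi$, then $|x|\le\Phi/T$ and $|y|\le k\Phi/T$. The last two terms and (6) then show that $\|f_j-g\|\ge\Phi-\rho(1+2k)\Phi/T$. For large $T$ this is at least $\Phi-\eta$.

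For the last statement, take $r=\alpha\varepsilon$ and $s=\beta\varepsilon$, so that $\mathrm{IC}^{\rm wor}(\alpha\varepsilon)=0$ and $\mathrm{NC}^{\rm wor}(\beta\varepsilon)\le k$. □

**Remark 1** For $m=1$ the class above has two points, and its Chebyshev center is their midpoint. The error is nevertheless almost $2r+s$. Hence the bound $r_n+s_k$ stated after Lemma 1 of Kon and Plaskota (2001) needs a further hypothesis, such as convexity of $\mathcal F$. The reason is that $s_k$ can increase when $\mathcal F$ is replaced by its convex hull.

**Remark 2** The proof of Lemma 1 uses only that no single replacement lowers $J$ appreciably. For $M=m$,

$$m(m+1)J=\Big\|\sum_i(h_i-z)\Big\|^2+\sum_i\|h_i-z\|^2,$$

so the best replacement for $h_i$ is a best $k$-term approximation of $z+\frac12\sum_{j\ne i}(z-h_j)$. Given a routine for best $k$-term approximation, start with all $h_i$ equal to its output for $z$, and accept replacements that lower $J$ by more than $\eta^2/m$. After at most $m\,\sigma_k(z)^2/\eta^2$ replacements, the mean can serve as $R(z)$.

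### Approximation in $L_p$

Let $F=L_p=L_p[0,1]$ with $1\le p<\infty$. Define

$$\Lambda_p(r,s)=\sup\big(\mathbb E\|X-\mathbb EX+v\|^p\big)^{1/p}.$$

The supremum is over $v\in L_p$ with $\|v\|\le s$ and over random elements $X$ of $L_p$ with finitely many values and $\mathbb E\|X\|^p\le r^p$. This function is nondecreasing, and rescaling $X$ and $v$ shows that it is continuous and positively homogeneous. Moreover,

$$\Lambda_2(r,s)=\sqrt{r^2+s^2},\qquad \Lambda_p(r,s)\le2^{|1-2/p|}\,r+s,\qquad\Lambda_1(r,s)=2r+s. \tag{7}$$

The first formula follows from orthogonality. For the second, the operator $I-\mathbb E$ on scalar random variables has norm at most 2 in $L_1$ and $L_\infty$, and at most 1 in $L_2$. Apply the Riesz–Thorin theorem and integrate over $[0,1]$. For the third, take a unit vector $u$ and $v=-su$, let $X=ru/\delta$ with probability $\delta$ and $X=0$ otherwise, and let $\delta\to0$. The number $\Lambda_p(1,0)$ is the norm of $I-\mathbb E$, which was computed by Franchetti (1990).

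We use Maurey's lemma (Pisier, 1981) in the following form. Let $1<p<\infty$ and $\gamma=\min\{1/2,1-1/p\}$. If $S\subset L_p$ lies in a ball of radius $\rho$, then every point of its closed convex hull is within $c_p\rho m^{-\gamma}$ of a mean of $m$ points of $S$. Here $c_p$ depends only on $p$.

**Theorem 3** *(i) For every problem in $L_p$, $1<p<\infty$,*

$$e(n,mk)\ \le\ \Lambda_p(r_n,s_k)+c_p(r_n+s_k)\,m^{-\gamma}.$$

*Thus, if $\Lambda_p(\alpha,\beta)<1$, error $\varepsilon$ is reached with $\mathrm{IC}^{\rm wor}(\alpha\varepsilon)$ observations and $m\cdot\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ neurons, where $m$ depends only on $p,\alpha,\beta$.*

*(ii) For $1\le p<\infty$ and $r,s,\eta>0$, there is a problem in $L_p$ with $r_0\le r$, $s_1\le s$, and $e(n,K)\ge\Lambda_p(r,s)-\eta$ for all $n$ and $K$.*

*Proof.* (i) Let $r>r_n$, $s>s_k$, and $\Lambda>\Lambda_p(r,s)$. Choose $(N,\varphi)$ with at most $n$ observations and error at most $r$, and $\psi:\mathcal F\to F_k$ with error at most $s$. Fix $y\in N(\mathcal F)$, and put $z=\varphi(y)$ and $\mathcal F_y=\{f\in\mathcal F:Nf=y\}$. The closed convex hull $C$ of $\psi(\mathcal F_y)$ lies in the ball of radius $r+s$ about $z$, and so is weakly compact.

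We claim that some $g\in C$ is within $\Lambda$ of every $f\in\mathcal F_y$. Otherwise, by weak compactness, there are $f_1,\dots,f_l\in\mathcal F_y$ with $\max_i\|f_i-g\|>\Lambda$ for all $g\in C$. The convex set

$$\{x\in\mathbb R^l:\ \text{for some } g\in C,\ x_i\ge\|f_i-g\|^p\text{ for all } i\}$$

is then disjoint from $(-\infty,\Lambda^p]^l$. Separating the two sets gives a probability vector $\mu$ with

$$\sum_i\mu_i\|f_i-g\|^p\ge\Lambda^p\qquad\text{for all } g\in C.$$

Take $g=\sum_i\mu_i\psi(f_i)$ and $v=\sum_i\mu_i(f_i-\psi(f_i))$, and let $X=f_i-z$ with probability $\mu_i$. The left side equals $\mathbb E\|X-\mathbb EX+v\|^p\le\Lambda_p(r,s)^p$, a contradiction.

By Maurey's lemma, the point $g$ of the claim is within $c_p(r+s)m^{-\gamma}$ of an element of $F_{mk}$. We return this element on information $y$. It remains to let $r$, $s$, and $\Lambda$ decrease to their limits.

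(ii) Let $\mathbb T=\mathbb R/\mathbb Z$, and identify $L_p$ isometrically with $L_p(\mathbb T\times[0,1])$. Choose $X$ and $v$ attaining $\Lambda_p(r,s)$ within $\eta$. Represent $X$ as a step function of the first variable, and regard $\mathbb EX$ and $v$ as independent of that variable. Let $S_\tau$ be the shift by $\tau$ in the first variable, put $d=X-\mathbb EX$, and define

$$\mathcal D=\{S_\tau d:\tau\in\mathbb T\},\qquad\mathcal F=\mathcal D+v.$$

Every element of $\mathcal F$ is within $r$ of $v-\mathbb EX$ and within $s$ of $\mathcal D$.

Let $\mathcal L$ consist of the shift invariant continuous linear functionals. These are constant on $\mathcal F$, so the returned network $g$ does not depend on $f$. Every network satisfies $\int_{\mathbb T}S_{-\tau}g\,d\tau=0$. Therefore

$$\int_{\mathbb T}\|S_\tau d+v-g\|\,d\tau=\int_{\mathbb T}\|d+v-S_{-\tau}g\|\,d\tau\ \ge\ \|d+v\|\ \ge\ \Lambda_p(r,s)-\eta.\qquad\square$$

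By (7), additional neurons cannot improve (1) in $L_1$. The same holds in $C[0,1]$, which contains $L_1$ isometrically by the Banach–Mazur theorem. Some condition on the space is thus unavoidable in any improvement of (1).

## 4 Randomization

From now on $F$ is separable. The information and the output may depend on a random parameter $t$. For each fixed $f$, the output and the numbers of observations and neurons are assumed measurable. The error, the information cost, and the neural cost are the suprema over $f\in\mathcal F$ of the expected distance to $f$, the expected number of observations, and the expected number of neurons.

As in Kon and Plaskota (2001), $\mathrm{IC}^{\rm ran}(\varepsilon)$ is the infimum of the information costs of unrestricted approximations with error at most $\varepsilon$. Likewise, $\mathrm{NC}^{\rm ran}(\varepsilon)$ is the infimum of the neural costs of random networks $\psi_t(f)$ with error at most $\varepsilon$, built with full knowledge of $f$.

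We call $(\alpha,\beta)\in(0,\infty)^2$ *$m$-admissible* for $F$ if the following holds. For every problem in $F$ and all $\varepsilon,\eta>0$, there is a randomized network approximation with error at most $\varepsilon$, information cost at most $\mathrm{IC}^{\rm ran}(\alpha\varepsilon)+\eta$, and neural cost at most $m\cdot\mathrm{NC}^{\rm ran}(\beta\varepsilon)+\eta$. The term $\eta$ is present because the infima need not be attained. Theorem 3 of Kon and Plaskota says that $2\alpha+\beta<1$ implies 1-admissibility.

We need two constants of the space. Let $\kappa(F)$ be the infimum of the numbers $\kappa\ge1$ for which there is $q\in[1,\infty)$ such that

$$\mathbb E\|X-X'\|^q\ \le\ \kappa^q\,\mathbb E\|X\|^q \tag{8}$$

for all independent, identically distributed $X,X'$ with finitely many values in $F$. Let $\lambda(F)$ be the supremum of the numbers $\lambda\ge0$ for which the unit ball contains arbitrarily large finite sets with pairwise distances at least $\lambda$. The space is *P-convex* if $\lambda(F)<2$.

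**Lemma 3** *We have $\lambda(F)\le\kappa(F)\le2$, and $\kappa(F)<2$ if and only if $F$ is P-convex. For $1\le p<\infty$,*

$$\lambda(L_p)=\kappa(L_p)=2^{\max\{1/p,\,1-1/p\}}.$$

*Proof.* Applying (8) to uniform distributions on large separated sets gives $\lambda(F)\le\kappa(F)$. The triangle inequality gives $\kappa(F)\le2$.

Suppose $\lambda(F)<\lambda<2$, and choose $l$ so that no $l$ points of the unit ball are pairwise more than $\lambda$ apart. Form a graph on the nonzero values of $X$ by joining $x$ and $x'$ when $\big\|x/\|x\|-x'/\|x'\|\big\|>\lambda$. It has no clique of size $l$. By the theorem of Motzkin and Straus (1965), two vertices drawn independently from any one distribution on such a graph are equal or nonadjacent with probability at least $1/l$.

If $x,x'$ are equal or nonadjacent, with norms $a\ge b$, then $\|x-x'\|\le a-b+\lambda b$. Multiplying by $\|x-x'\|\le a+b$ gives

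$$\|x-x'\|^2\le(a+b)^2-(2-\lambda)ab.$$

Use the distribution proportional to $\|x\|\,\mathbb P(X=x)$, and the bound $(a+b)^2$ for all other pairs. We obtain

$$\mathbb E\|X-X'\|^2\le2\,\mathbb E\|X\|^2+\Big(2-\frac{2-\lambda}l\Big)(\mathbb E\|X\|)^2\le\Big(4-\frac{2-\lambda}l\Big)\mathbb E\|X\|^2.$$

Hence $\kappa(F)<2$.

The estimates in $L_p$ are classical; see Wells and Williams (1975), and Naor and Oleszkiewicz (2019) for related inequalities. On a probability space, the operator $u\mapsto u(x)-u(x')$ has norm at most 2 in $L_1$ and $L_\infty$, and at most $\sqrt2$ in $L_2$. Interpolation and integration over $[0,1]$ give (8) with $q=p$ and the stated constant. Conversely, disjointly supported unit vectors are $2^{1/p}$ apart, and Rademacher functions are $2^{1-1/p}$ apart. □

The factor 2 in (1) arises from moving an approximation into the class. The next lemma does this at random, with a smaller loss for all targets at once. No compactness or boundedness is assumed.

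**Lemma 4** *Let $H\subset F$ be nonempty, $z\in F$, $\kappa>\kappa(F)$, and $\eta>0$. There is a random element $G$ with finitely many values, all in $H$, such that*

$$\mathbb E\|f-G\|\ \le\ \kappa\|f-z\|+\eta\qquad\text{for all } f\in H.$$

*Proof.* Assume $z=0$ and let $\rho=\inf_{f\in H}\|f\|$. If $\rho=0$, take a constant $G\in H$ of norm at most $\eta$. The case of a single point is trivial. So let $\rho>0$, and let $H$ have at least two points.

Choose $\kappa_0<\kappa$ and $q$ such that (8) holds with $\kappa_0$. For a finitely supported probability $\mu$ on $H$, put

$$U_\mu(f)=\sum_g\mu(g)\frac{\|f-g\|^q}{\|f\|^q\|g\|^q},\qquad Q(\mu)=\sum_f\mu(f)U_\mu(f).$$

Then $0<\sup Q\le(2/\rho)^q$. For $0<\tau<1$, choose $\mu$ with $Q(\mu)\ge(1-\tau^2)\sup Q$. Evaluating $Q$ at $(1-\tau)\mu+\tau\delta_f$, where $f\in H$, gives

$$(1-\tau)^2Q(\mu)+2\tau(1-\tau)U_\mu(f)\ \le\ \frac{Q(\mu)}{1-\tau^2}.$$

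Thus $U_\mu\le c_\tau Q(\mu)$ on $H$, where $c_\tau$ depends only on $\tau$ and tends to 1 as $\tau\to0$.

Let $W=\sum_g\mu(g)\|g\|^{-q}$, and let $G,G'$ be independent with $\mathbb P(G=g)=\mathbb P(G'=g)=\mu(g)\|g\|^{-q}/W$. Then $\mathbb E\|G\|^q=1/W$, and (8) gives

$$Q(\mu)=W^2\,\mathbb E\|G-G'\|^q\le\kappa_0^qW.$$

Consequently, for all $f\in H$,

$$\mathbb E\|f-G\|^q=\frac{\|f\|^q\,U_\mu(f)}W\ \le\ c_\tau\kappa_0^q\|f\|^q.$$

Take $\tau$ so small that $c_\tau\kappa_0^q\le\kappa^q$, and apply Jensen's inequality. □

**Theorem 4** *(i) If $\kappa(F)\,\alpha+\beta<1$, then $(\alpha,\beta)$ is 1-admissible for $F$.*

*(ii) If $F$ is a Hilbert space and $\sqrt{1+1/m}\;\alpha+\beta<1$, then $(\alpha,\beta)$ is $m$-admissible.*

*Proof.* Let $Z$ be the output of an unrestricted approximation with error at most $\alpha\varepsilon$ and information cost at most $\mathrm{IC}^{\rm ran}(\alpha\varepsilon)+\eta$. Let $\psi_t$ have error at most $\beta\varepsilon$ and neural cost at most $\mathrm{NC}^{\rm ran}(\beta\varepsilon)+\eta/m$, where $m=1$ in (i). Its parameter $t$ is drawn independently of everything else.

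Fix $\delta>0$ and a dense sequence $(z_j)$ in $F$. Let $\tilde Z$ be the first $z_j$ within $\delta$ of $Z$. Then $\mathbb E\|f-\tilde Z\|\le\alpha\varepsilon+\delta$. Since $\tilde Z$ has countably many values, the constructions below are measurable.

(i) Choose $\kappa>\kappa(F)$ with $\kappa\alpha+\beta<1$. Given $\tilde Z$, draw $G$ as in Lemma 4, with $H=\mathcal F$, $z=\tilde Z$, and tolerance $\delta$. Return $\psi_t(G)$. No further observations are made. Since $G\in\mathcal F$, conditioning on $G$ gives the required neural cost and $\mathbb E\|G-\psi_t(G)\|\le\beta\varepsilon$. Hence

$$\mathbb E\|f-\psi_t(G)\|\ \le\ \kappa(\alpha\varepsilon+\delta)+\delta+\beta\varepsilon,$$

which is at most $\varepsilon$ for small $\delta$.

(ii) Apply Lemma 1 with $H=\mathcal F$, $z=\tilde Z$, $M>m$, and tolerance $\delta^2$. Draw $G_1,\dots,G_m$ independently and uniformly from the list $h_1,\dots,h_M$, and let $\bar G$ be their mean. By (4) with $h=f$,

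$$\mathbb E\big(\|f-\bar G\|^2\,\big|\,\tilde Z\big)=\|f-g\|^2+\frac Vm\ \le\ \frac{1+1/m}{1-m/M}\big(\|f-\tilde Z\|^2+\delta^2\big).$$

Return $\frac1m\sum_i\psi_t(G_i)$. Its neural cost is at most $m$ times that of $\psi$, and its error is at most

$$\Big(\frac{1+1/m}{1-m/M}\Big)^{1/2}(\alpha\varepsilon+2\delta)+\beta\varepsilon.$$

This is at most $\varepsilon$ for large $M$ and small $\delta$. □

We turn to lower bounds. They must allow for the fact that only the expected number of neurons is limited.

**Theorem 5** *(i) If $F$ is infinite dimensional and $\lambda(F)\,\alpha+\beta>1$, then $(\alpha,\beta)$ is not 1-admissible.*

*(ii) If $F$ is an infinite dimensional Hilbert space and $\sqrt{1+1/m}\;\alpha>1$, then $(\alpha,\beta)$ is not $m$-admissible for any $\beta$.*

*Proof.* We take $\varepsilon=1$.

(i) Choose $0<\lambda<\lambda(F)$, an integer $l\ge2$, and $\delta\in(0,1)$ with

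$$(1-1/l)(1-\delta)\lambda\alpha+(1-2\delta)\beta>1. \tag{9}$$

Let $x_1,\dots,x_l$ be points of the unit ball with pairwise distances at least $\lambda$, and let $E$ be their span. By Mazur's lemma (Lindenstrauss and Tzafriri, 1977, Lemma 1.a.6), there is a unit vector $\xi$ with $\|x+a\xi\|\ge(1-\delta)\|x\|$ for all $x\in E$ and $a\in\mathbb R$. Take a unit vector $\zeta$ at distance 1 from the finite dimensional space $E+\mathbb R\xi$. Put $\rho=\alpha/\delta$ and $\mathcal L=F^*$. For large $T$, let the dictionary and the class consist of

$$d_i=T\xi+\rho x_i,\qquad f_i=d_i+\beta\zeta,\qquad1\le i\le l.$$

Clearly $\mathrm{NC}^{\rm ran}(\beta)\le1$. Some functional takes distinct values at the $f_i$. Observe it with probability $1-\delta$ and return $f$, and otherwise return $T\xi+\beta\zeta$ without observing anything. This has error at most $\delta\rho=\alpha$, so $\mathrm{IC}^{\rm ran}(\alpha)\le1-\delta$.

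Every network is at distance at least $\beta$ from every $f_i$. For networks with at most one neuron, put

$$D_T=\inf_{a\in\mathbb R,\ j}\ \frac1l\sum_{i=1}^l\|f_i-ad_j\|\ \in\ [\beta,\,2\rho+\beta].$$

We have $f_i-ad_j=\rho(x_i-x_j)+(1-a)T\xi+(1-a)\rho x_j+\beta\zeta$. If $|1-a|\ge T^{-1/2}$, its norm is at least $T^{-1/2}(T-\rho)-2\rho-\beta$. Otherwise, for $i\ne j$, it is at least $(1-\delta)\lambda\rho-\rho T^{-1/2}-\beta$. Hence

$$\liminf_{T\to\infty}D_T\ \ge\ (1-1/l)(1-\delta)\lambda\rho-\beta.$$

Put $\tau=1/(T-\rho-\beta)$. By (9), we can fix a large $T$ and a small $\eta>0$ such that

$$\beta+(\delta-\tau-2\eta)(D_T-\beta)>1. \tag{10}$$

Suppose a network approximation has error at most 1, information cost at most $1-\delta+\eta$, and neural cost at most $1+\eta$. The event that it makes no observation depends only on the random parameter and has probability at least $\delta-\eta$. On this event the output does not depend on $f$.

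On input $f_1$, the empty network is returned with probability at most $1/\|f_1\|\le\tau$. The bound on the neural cost then implies that two or more neurons are used with probability at most $\eta+\tau$. So with probability at least $\delta-\tau-2\eta$, the output is independent of $f$ and has at most one neuron. Averaging over the $f_i$ shows that the error is at least the left side of (10), a contradiction.

(ii) Let $\xi,x_1,\dots,x_l$ be orthonormal, $\mathcal F=\mathcal D=\{T\xi+\alpha x_i:1\le i\le l\}$, and $\mathcal L=\{\langle\xi,\cdot\rangle\}$. Then $\mathrm{IC}^{\rm ran}(\alpha)=0$ and $\mathrm{NC}^{\rm ran}(\beta)\le1$, and the output of any approximation is independent of $f$.

Put $u(x)=\big(1+(x+\alpha^2/T^2)^{-1}\big)^{1/2}$, a convex decreasing function on $[0,\infty)$. Let $g$ have $j\ge1$ neurons, with coefficients summing to $a$. Each $f\in\mathcal F$ that is not one of these neurons satisfies

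$$\|f-g\|^2\ \ge\ \alpha^2+T^2(1-a)^2+\alpha^2a^2/j\ \ge\ \alpha^2u(j)^2,$$

by minimization over $a$. The final bound also holds for $j=0$. The mean distance from $g$ to the points of $\mathcal F$ is therefore at least $\alpha(1-j/l)u(j)\ge\alpha\big(u(j)-\sqrt2\,j/l\big)$.

By Jensen's inequality, neural cost at most $m+\eta$ forces error at least $\alpha\big(u(m+\eta)-\sqrt2(m+\eta)/l\big)$. This exceeds 1 for large $T,l$ and small $\eta$. □

Lemma 3 and Theorems 4 and 5 determine the 1-admissible pairs for $L_p$, apart from the boundary line

$$2^{\max\{1/p,\,1-1/p\}}\alpha+\beta=1.$$

Since finite dimensional spaces are P-convex, they also show that *the coefficient 2 in the condition $2\alpha+\beta<1$ can be lowered for $F$ if and only if $F$ is P-convex.* For Hilbert spaces and $m\ge2$ we have shown that the coefficient $\sqrt{1+1/m}$ is optimal, but we do not claim that Theorem 4(ii) gives all $m$-admissible pairs.

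## 5 Noisy information

Suppose now that the observations are $y_j=L_jf+z_j$, with independent random errors $z_j$, and that each observation has a cost depending on its precision; see Plaskota (1996). Expectations are also taken over the noise. We write $\mathrm{IC}^{\rm ran-noi}$ and $\mathrm{IC}^{\rm wor-noi}$ for the information complexities with and without randomization.

**Theorem 6** *(i) Theorem 4 holds for noisy information, with $\mathrm{IC}^{\rm ran-noi}$ in place of $\mathrm{IC}^{\rm ran}$.*

*(ii) Let $F$ be a Hilbert space and $(1+1/m)\alpha+\beta<1$. For every $\eta>0$, error $\varepsilon$ is reached without randomization, at information cost at most $\mathrm{IC}^{\rm wor-noi}(\alpha\varepsilon)+\eta$ and with $m\cdot\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ neurons. If all errors are measured in root mean square and $m\ge2$, the same holds when $\frac{m+1}{m-1}\alpha^2+\beta^2<1$.*

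*Proof.* The proof of Theorem 4 uses the information only through its cost and the bound $\mathbb E\|f-Z\|\le\alpha\varepsilon$. This gives (i).

For (ii), start from a nonrandomized approximation with error at most $\alpha\varepsilon$ and the stated cost. Form $\tilde Z$ as in that proof, and return $R(\tilde Z)$, where $R$ comes from Lemma 2 with $k=\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ and tolerance $\delta$. For every realization of the noise,

$$\|f-R(\tilde Z)\|\le\Phi_m\big(\|f-Z\|+\delta,\ \beta\varepsilon\big)+\delta.$$

By (3), the mean error is at most $(1+1/m)(\alpha\varepsilon+\delta)+\beta\varepsilon+\delta$. In the root mean square setting the error is at most $\big(\frac{m+1}{m-1}(\alpha\varepsilon+\delta)^2+\beta^2\varepsilon^2\big)^{1/2}+\delta$. Take $\delta$ small. □

## 6 Example: functions of many variables

Consider a problem in a Hilbert space for which

$$\mathrm{IC}^{\rm wor}(\varepsilon)\sim C_1\varepsilon^{-a},\qquad\mathrm{NC}^{\rm wor}(\varepsilon)\sim C_2\varepsilon^{-a}\qquad\text{as }\varepsilon\to0.$$

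For smoothness $\nu$ in $d$ variables, the typical exponent is $a=d/\nu$. We ask by what common factor the two necessary amounts $\mathrm{IC}^{\rm wor}(\varepsilon)$ and $\mathrm{NC}^{\rm wor}(\varepsilon)$ must be multiplied to become sufficient as $\varepsilon\to0$.

The condition $2\alpha+\beta\le1$ gives at best $3^a$. For convex classes, the condition $\alpha+\beta<1$ gives $2^a$. In Theorem 1 we may take $m=\lceil a\rceil+1$ and $\alpha=\beta$ arbitrarily close to $\sqrt{(m-1)/(2m)}$. For every class, convex or not, this gives the factor

$$m\Big(\frac{2m}{m-1}\Big)^{a/2}\ <\ \sqrt{\mathrm e}\,(a+2)\,2^{a/2}.$$

For $a=20$, the three factors are about $3.5\cdot10^9$, $1.0\cdot10^6$, and $3.5\cdot10^4$.
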